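# A SHORT PROOF OF ROBINSON'S THEOREM ON STABILITY AND SENSITIVITY IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a nondegenerate local minimizer of a $C^2$ parametric program with equality constraints and a polyhedral convex set constraint. Suppose that the reduced Hessian is positive definite on the affine hull of the critical cone. Robinson proved that the perturbed problems then have a locally unique minimizer, which is Lipschitzian in the parameter and Bouligand differentiable at the unperturbed value. We prove this theorem, with its formula for the derivative, using only classical calculus, compactness, and projection onto a convex cone. The parameter may lie in a Banach space throughout.

Key words: Parametric optimization, critical cone, metric projection, Bouligand derivative.

AMS Subject Classification: 90C31, 90C30.

## 1. Introduction

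This paper gives a short proof of the main results of Robinson [10, Ths. 3.3 and 3.5]. They concern the problem

$$\text{minimize}_x\ \{f(x,p)\mid h(x,p)=0,\ x\in C\}, \tag{1.1}$$

in which $C\subset\mathbb R^n$ is a polyhedral convex set and $p$ belongs to a real Banach space $P$. The functions $f$ and $h$ take values in $\mathbb R$ and $\mathbb R^m$. They are $C^2$ near $(x_0,p_0)$, where $x_0$ is a local minimizer for $p=p_0$. We translate so that $x_0=0$ and $p_0=0$, and we write $\mathcal F(p)$ for the feasible set.

The inequalities of $C$ that are active at $0$ define the tangent cone

$$T=\{x\mid \langle a_i,x\rangle\le 0,\ i=1,\dots,k\},$$

which agrees with $C$ near $0$. Put $D:=h_x(0,0)$, $N:=\ker D$, and $\operatorname{lin}T:=T\cap(-T)$. Robinson's first hypothesis is *nondegeneracy*:

$$D(\operatorname{lin}T)=\mathbb R^m. \tag{1.2}$$

As he showed in [9], this allows the equations in (1.1) to be eliminated. We include the argument. By (1.2) there is a linear map $D^-:\mathbb R^m\to\operatorname{lin}T$ with $DD^-=I$; fix any such map. Each point of $\mathbb R^n$ is uniquely of the form $y+D^-v$ with $y\in N$ and $v\in\mathbb R^m$, and the $v$-derivative of $h(y+D^-v,p)$ at the origin is $I$.

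The classical implicit-function theorem therefore gives open neighborhoods $U_0\subset N$, $O\subset\mathbb R^m$, $V_0\subset P$ of the origins and a $C^2$ function $u:U_0\times V_0\to O$ such that, on $U_0\times O\times V_0$,

$$h(y+D^-v,p)=0\iff v=u(y,p).$$

We take these neighborhoods so small that $C$ and $T$ agree on $U_0+D^-O$, that $u$ is Lipschitzian, and that

$$x(y,p):=y+D^-u(y,p),\qquad \phi(y,p):=f(x(y,p),p)$$

are $C^2$ on $U_0\times V_0$. We have $u(0,0)=0$. Differentiating $h(x(y,p),p)=0$ gives $u_y(0,0)=0$ and $u_p(0,0)=-h_p(0,0)$, so

$$x(y,p)=y-D^-h_p(0,0)p+o(\|y\|+\|p\|). \tag{1.3}$$

Let $Q:=T\cap N$. Since $D^-v\in\operatorname{lin}T$, the point $y+D^-v$ lies in $T$ exactly when $y\in Q$. Hence, for each open $U\subset U_0$ and each $p\in V_0$,

$$x(\cdot,p)\ \text{ is a homeomorphism of }\ Q\cap U\ \text{ onto }\ \mathcal F(p)\cap(U+D^-O), \tag{1.4}$$

with inverse $I-D^-D$. Thus (1.1) is locally the problem of minimizing $\phi(\cdot,p)$ on the fixed cone $Q$.

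Write $g:=\phi_y(0,0)$, which is the restriction of $f_x(0,0)$ to $N$. The *critical cone* and its affine hull, a subspace, are

$$Q_0:=\{y\in Q\mid gy=0\},\qquad S:=\operatorname{aff}Q_0 .$$

Robinson's second hypothesis is that

$$\phi_{yy}(0,0)\ \text{ is positive definite on } S. \tag{1.5}$$

In [10] the cone $Q_0$ is written $T_0\cap K$, and $\phi$ is extended off $N$ by composing it with $I-D^-D$. The extension plays no part here.

For programs with ordinary equality and inequality constraints, (1.2) is linear independence of the active gradients and (1.5) is the strong second-order sufficient condition. Stability in that case goes back to Kojima [7] and Robinson [8], and directional differentiability to Jittorntrum [6]. Robinson extended the results of [10] to variational conditions in [11]. Dontchev and Rockafellar [3, Ch. 2] give a textbook treatment of the theory.

The usual proofs construct a stationary point of the perturbed problem, show that it is a minimizer, and then differentiate it. We use only a necessary condition, written in the inner product supplied by (1.5). Section 2 shows that every nearby local minimizer is the projection onto $Q_0$ of a vector that, to first order, depends on $p$ alone. Section 3 deduces all the conclusions from this identity, and ends by comparing the argument with its predecessors. The Appendix reconciles two definitions of the Bouligand derivative.

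## 2. Minimizers and the critical cone

We first locate the perturbed minimizers. The following fact is part of [9, Th. 3.4]; see also [4, Example 4.3].

**LEMMA 2.1:** *For all $(y,p)$ in some neighborhood of $(0,0)$, if $y$ is a local minimizer of $\phi(\cdot,p)$ on $Q$, then $y\in Q_0$.*

PROOF: For $J\subset\{1,\dots,k\}$ let

$$N_J:=\{z\in N\mid\langle a_i,z\rangle=0\text{ for all } i\in J\}.$$

There are finitely many of these subspaces, and $\phi_y$ is continuous. So for $(y,p)$ near $(0,0)$, the restriction of $\phi_y(y,p)$ to any $N_J$ is nonzero whenever that of $g$ is.

Let such a $y$ be a local minimizer, and take $J=\{i\mid\langle a_i,y\rangle=0\}$. Then $y\in N_J$, and all points of $N_J$ near $y$ belong to $Q$. Hence $\phi_y(y,p)$ vanishes on $N_J$. Therefore $g$ vanishes there too, and in particular $gy=0$. ∎

By (1.5), the formula

$$(y\,|\,z):=\phi_{yy}(0,0)(y,z)$$

defines an inner product on $S$. Let $|\cdot|$ be its norm, and let $\Pi:S\to Q_0$ be the nearest-point map for this norm. We use the standard characterization of projection onto a closed convex set:

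$$y=\Pi w\iff y\in Q_0\ \text{ and }\ (w-y\,|\,z-y)\le0\ \text{ for all } z\in Q_0. \tag{2.1}$$

Adding two instances of (2.1) and using the Cauchy–Schwarz inequality gives $|\Pi w-\Pi w'|\le|w-w'|$. Since $Q_0$ is a cone, we also have $\Pi(tw)=t\,\Pi w$ for $t\ge0$.

For $y\in S\cap U_0$ and $p\in V_0$, define $R(y,p)\in S$ by

$$(R(y,p)\,|\,z)=(y\,|\,z)-\phi_y(y,p)z\qquad\text{for all }z\in S. \tag{2.2}$$

The function $R$ is $C^1$, and

$$R(0,0)=0,\qquad R_y(0,0)=0. \tag{2.3}$$

The first equation holds because $g$ vanishes on $Q_0$, and hence on $S$. The second is the definition of the inner product.

**LEMMA 2.2:** *Assume (1.5). If $p\in V_0$ and $y\in U_0$ is a local minimizer of $\phi(\cdot,p)$ on $Q_0$, then*

$$y=\Pi R(y,p). \tag{2.4}$$

PROOF: As $Q_0$ is convex, $\phi_y(y,p)(z-y)\ge0$ for all $z\in Q_0$. By (2.2) this says that $(R(y,p)-y\,|\,z-y)\le0$. Now apply (2.1). ∎

## 3. Stability and differentiability of the minimizer

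The identity (2.4) gives uniqueness and Lipschitz continuity together. Uniqueness at $p=0$ then gives existence for small $p$.

**THEOREM 3.1:** *Let $f$ and $h$ be $C^2$ near $(0,0)$, let $0$ be a local minimizer of (1.1) for $p=0$, and assume (1.2) and (1.5). Then there are open neighborhoods $U\subset N$, $V\subset P$, $W\subset\mathbb R^n$ of the origins, and Lipschitzian functions $Y:V\to U$ and $X:V\to W$ vanishing at $0$, such that for each $p\in V$:*

*a. $Y(p)$ minimizes $\phi(\cdot,p)$ on both $Q\cap U$ and $Q_0\cap U$, and it is the only local minimizer on either set.*

*b. $X(p)=x(Y(p),p)$ minimizes $f(\cdot,p)$ on $\mathcal F(p)\cap W$, and it is the only local minimizer on that set.*

PROOF: Choose open balls $U\subset U_0$ and $V\subset V_0$ about the origins so small that:

- Lemma 2.1 applies on $U\times V$;
- the origin minimizes $\phi(\cdot,0)$ on $Q\cap U$, as (1.4) permits;
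- $\|R_y\|\le\frac12$ and $\|R_p\|\le c$ on $(S\cap U)\times V$ for some constant $c$, as (2.3) permits. Here $S$ carries the norm $|\cdot|$.

For $p\in V$, let $M(p)$ be the set of local minimizers of $\phi(\cdot,p)$ on $Q_0\cap U$. By Lemma 2.1, it contains every local minimizer on $Q\cap U$. If $y\in M(p)$ and $y'\in M(p')$, then (2.4) and the mean value inequality give

$$|y-y'|\le|R(y,p)-R(y',p')|\le\tfrac12|y-y'|+c\|p-p'\|.$$

Hence

$$|y-y'|\le2c\|p-p'\|. \tag{3.1}$$

In particular, $M(p)$ has at most one element, and $M(0)=\{0\}$.

Let $B\subset U$ be a closed ball of $N$ about $0$, and let $\Sigma$ be the intersection of $Q$ with its boundary. We have $\phi(y,0)>\phi(0,0)$ for $y\in\Sigma$, since equality would make $y$ a second minimizer on $Q\cap U$. As $\Sigma$ is compact and $\phi$ is continuous, we can shrink $V$ so that

$$\phi(y,p)>\phi(0,p)\qquad\text{for all }y\in\Sigma,\ p\in V.$$

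The minimum of $\phi(\cdot,p)$ on the compact set $Q\cap B$ is therefore attained at a point $Y(p)$ interior to $B$. This point is a local minimizer on $Q$, so $M(p)=\{Y(p)\}$. By (3.1), $Y$ is Lipschitzian.

Replacing $U$ by the interior of $B$ gives (a). Then (1.4) gives (b) with $W:=U+D^-O$, and $X$ is Lipschitzian because $x$ and $Y$ are. ∎

We call a locally Lipschitzian function $F$ *B-differentiable* at $0$ if

$$F(q)=F(0)+d(q)+o(\|q\|) \tag{3.2}$$

for some continuous, positively homogeneous $d$, and we then write $DF(0)=d$. The Appendix shows that $d$ is also the Bouligand derivative as defined in [10].

**THEOREM 3.2:** *Under the hypotheses of Theorem 3.1, $Y$ and $X$ are B-differentiable at $0$. For every $q\in P$, the vector $DY(0)(q)$ is the unique solution of*

$$\text{minimize}_z\ \{\tfrac12\phi_{yy}(0,0)(z,z)+\phi_{yp}(0,0)(z,q)\mid z\in Q_0\}, \tag{3.3}$$

*and*

$$DX(0)(q)=DY(0)(q)-D^-h_p(0,0)q. \tag{3.4}$$

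PROOF: Put $A:=R_p(0,0)$. Since $|Y(q)|\le 2c\|q\|$, (2.3) gives $R(Y(q),q)=Aq+o(\|q\|)$. As $\Pi$ is nonexpansive, (2.4) becomes

$$Y(q)=\Pi Aq+o(\|q\|).$$

The map $\Pi A$ is Lipschitzian and positively homogeneous, so it is $DY(0)$. Substitution in (1.3) shows that $X$ is B-differentiable at $0$, with derivative (3.4).

Finally, (2.2) gives $(Aq\,|\,z)=-\phi_{yp}(0,0)(z,q)$ for $z\in S$. The objective in (3.3) thus equals $\frac12|z-Aq|^2-\frac12|Aq|^2$, whose unique minimizer on $Q_0$ is $\Pi Aq$. ∎

These two theorems contain [10, Ths. 3.3 and 3.5]. The quadratic program used there has the additional term $gz$, which is zero on $Q_0$. The restriction to finite-dimensional $P$ in [10, Th. 3.5] has not been needed.

To express the result in the original data, let $\lambda:=(D^-)^*f_x(0,0)$ and $L:=f-\langle\lambda,h\rangle$. Then $\phi(y,p)=L(x(y,p),p)$ and $L_x(0,0)D^-=0$. The second derivatives of $x$ take values in the range of $D^-$, so they drop out of the chain rule. At the origin we obtain

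$$\phi_{yy}(z,z)=L_{xx}(z,z),\qquad \phi_{yp}(z,q)=L_{xp}(z,q)-L_{xx}(z,D^-h_pq).$$

Several of the ideas used above come from earlier work. The elimination in Section 1 and the passage to the critical cone are Robinson's [9]. Dafermos [2] used projection equations for sensitivity analysis, and Haraux [5] obtained derivatives as projections onto critical cones. The map $\Pi R(\cdot,p)$ is, for this problem, the one to which the contraction principle is applied in [8]. The compactness argument is classical. Benko and Rockafellar [1, proof of Th. 2.4] use it for tilt perturbations as we do, to pass from uniqueness to existence.

Our contribution is to combine these ideas so that most of the usual proof becomes unnecessary. The route through generalized equations, followed in [10] and in [3, §§2B, 2E, 2G], has four stages besides the reductions:

| Stage of the usual proof | Counterpart here |
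|---|---|
| Show that the linearized problem has a unique, Lipschitzian solution. | $\Pi$ is a projection. |
| Prove and apply an implicit-function theorem for generalized equations. | The estimate (3.1), and minimization over a ball. |
| Show that the resulting stationary points are minimizers. | Not needed, since $Y(p)$ is constructed as a minimizer. |
| Differentiate the linearized solution, and transfer the result by an approximation theorem and a chain rule. | Substitute $R=Aq+o(\lVert q\rVert)$ in (2.4), and the result in (1.3). |

The reduction to the critical cone is also lighter. Lemma 2.1 is only one direction of Robinson's result, and its proof uses no multipliers, normal cones, or polyhedral duality.

The closest short treatment we know is that of Wachsmuth [12, Ths. 4 and 12], for strongly monotone generalized equations. It applies to (1.1) after the reductions, and it produces stationary points whose minimality remains to be proved. It constructs them by a contraction, and differentiates them by solving a linearized inclusion and comparing the true solutions with approximate ones. That comparison is avoided here because the Hessian inner product makes $R_y(0,0)$ zero, rather than merely of norm less than one. On the other hand, [8], [11] and [12] cover variational inequalities that do not arise from minimization, and our argument does not.

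## APPENDIX: THE CONTINGENT CONE OF THE GRAPH

In [10], a Lipschitzian function $F$ has Bouligand derivative $d$ at $0$ when the contingent cone to its graph at $(0,F(0))$ is the graph of the function $d$. That cone consists of all limits

$$(q,w)=\lim_{j\to\infty}t_j\,\bigl(q_j,\ F(q_j)-F(0)\bigr),\qquad t_j>0,\quad q_j\to0 .$$

Suppose that (3.2) holds. Whenever $t_j>0$, $q_j\to0$ and $t_jq_j\to q$, we have

$$t_j\,[F(q_j)-F(0)]=d(t_jq_j)+t_j\,o(\|q_j\|)\to d(q).$$

Every $q$ occurs in this way, with $t_j=j$ and $q_j=q/j$. Hence the contingent cone is exactly the graph of $d$.

## REFERENCES

[1] M. Benko and R.T. Rockafellar, "Variational sufficiency and solution stability in optimization", arXiv:2602.18796 (2026).

[2] S. Dafermos, "Sensitivity analysis in variational inequalities", *Mathematics of Operations Research* 13 (1988) 421–434.

[3] A.L. Dontchev and R.T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed. (Springer, New York, 2014).

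[4] D. Drusvyatskiy and A.S. Lewis, "Optimality, identifiability, and sensitivity", arXiv:1207.6628 (2012).

[5] A. Haraux, "How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities", *Journal of the Mathematical Society of Japan* 29 (1977) 615–631.

[6] K. Jittorntrum, "Solution point differentiability without strict complementarity in nonlinear programming", *Mathematical Programming Studies* 21 (1984) 127–138.

[7] M. Kojima, "Strongly stable stationary solutions in nonlinear programs", in: S.M. Robinson, ed., *Analysis and Computation of Fixed Points* (Academic Press, New York, 1980) pp. 93–138.

[8] S.M. Robinson, "Strongly regular generalized equations", *Mathematics of Operations Research* 5 (1980) 43–62.

[9] S.M. Robinson, "Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy", *Mathematical Programming Studies* 22 (1984) 217–230.

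[10] S.M. Robinson, "Local structure of feasible sets in nonlinear programming, Part III: Stability and sensitivity", Computer Sciences Technical Report 552 (University of Wisconsin–Madison, 1984).

[11] S.M. Robinson, "Constraint nondegeneracy in variational analysis", *Mathematics of Operations Research* 28 (2003) 201–232.

[12] G. Wachsmuth, "From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability", arXiv:2109.13569 (2021).
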